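# When Can a Constructed Instrument Be Learned from the Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gao, Linton and Peng (2026) identify the coefficient of an endogenous regressor by placing the conditional mean of the error in a known closed subspace $\mathcal S$. Their instrument depends on the distribution of the regressors. We ask for which $\mathcal S$ the coefficient can be estimated uniformly when that distribution is known only up to a bounded density, and answer the question for every $\mathcal S$. The condition is their identification condition, with $\mathcal S$ enlarged by the amplitudes of its rapidly oscillating elements. Finite-sample bounds give the limiting minimax risk up to constants and characterize the subspaces that allow a polynomial rate. A cosine subspace qualifies only if it is finite dimensional. A Hermite subspace qualifies exactly when its degrees occupy a vanishing fraction of the integers between consecutive squares. For odd degrees growing like $k^p$, the minimax rate is $n^{-\min(1-1/p,\,1/2)+o(1)}$.

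*Keywords*: Constructed instrument, Hermite series, Minimax risk, Transport inequality, Uniform consistency

*JEL Classification*: C13, C14, C26

## 1 Introduction

An instrument built from the regressors is useful only if the sample reveals how to build it. Dong, Gao, Linton and Peng (2026), henceforth DGLP, study the model
$$
y=\mathbf x^\top\boldsymbol\beta_0+m(\mathbf x)+e,\qquad \mathbb E[e\mid\mathbf x]=0, \tag{1.1}
$$
where the conditional mean $m$ of the structural error belongs to a known closed subspace $\mathcal S$ of $L^2$. They show that the projection residual $\mathbf x-\mathcal P_{\mathcal S}\mathbf x$ identifies $\boldsymbol\beta_0$ whenever
$$
\mathbf b^\top\mathbf x\notin\mathcal S\quad\text{for all }\mathbf b\ne\mathbf 0. \tag{1.2}
$$

The projection depends on the law of $\mathbf x$. In their Appendix A.2, DGLP allow an unknown density lying between two multiples of a reference density. Their limit theory also restricts the tail of the series expansion of $m$, through their Assumption 3.1(iv). The economic arguments that select $\mathcal S$, such as symmetry or stratification, need not say anything about that tail. We therefore ask for which subspaces the restriction $m\in\mathcal S$, with a bound on $\|m\|$, is enough for uniformly consistent estimation.

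The answer has the same form as (1.2):
$$
\mathbf b^\top\mathbf x\notin\mathcal S^\star\quad\text{for all }\mathbf b\ne\mathbf 0, \tag{1.3}
$$
for an explicit space $\mathcal S^\star\supset\mathcal S$. To see why $\mathcal S$ must be enlarged, suppose that $m$ oscillates too fast for the sample to follow, and that the density is slightly higher at its crests than at its troughs. Local averages of $y$ then move by an amount proportional to the local amplitude of $m$. These amplitudes act as further confounders, although they need not lie in $\mathcal S$.

This mechanism is due to Ritov and Bickel (1990) and Robins and Ritov (1997), who proved impossibility results when the nuisance is an unrestricted function of continuous covariates. Quantitative versions exist for Hölder classes (Robins et al., 2009), for $L^2$ neighborhoods of pilot estimates (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025), and for many discrete strata (Zeng et al., 2024). Aronow and Lopatto (2026) study variance estimation under a density band like ours. The lower bounds in this literature perturb the nuisance on small cells. A subspace such as the span of $\{\cos(2^kx)\}$ contains no such local perturbations, and we know of no earlier criterion covering an arbitrary $\mathcal S$. Our general lower bound uses a Gaussian field in $\mathcal S$ and a transport inequality, and needs no cells.

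Our estimator belongs to the family of minimax linear and balancing methods; see Donoho (1994), Armstrong and Kolesár (2018), and Hirshberg and Wager (2021). We show that balancing is uniformly consistent whenever any method is.

The main contributions are as follows.

**a**: For every closed $\mathcal S$ and every $n$, we bound the minimax risk above and below by values of a single function $\rho$.

**b**: We deduce that (1.3) is necessary and sufficient for uniform consistency, find the limiting risk up to constants, and characterize when a polynomial rate exists.

**c**: We evaluate the criterion for the cosine, Hermite and invariance subspaces proposed by DGLP. The two series behave very differently.

**d**: We find the minimax exponent for polynomially spaced odd Hermite degrees. It reaches $1/2$ when the degrees are as sparse as the perfect squares.

Section 2 gives examples and constructs $\mathcal S^\star$. Section 3 states the general theory, Section 4 applies it, and Section 5 concludes. Appendices A and B prove the results of Sections 3 and 4.

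Throughout, $\mu$ is a known probability measure on $\mathbb R^d$ with finite second moment. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2(\mu)$, $L^1(\mu)$ and $L^\infty(\mu)$, and $|\cdot|$ for the Euclidean norm. From now on, projections, orthonormality and weak convergence refer to $L^2(\mu)$. The unit ball of $\mathcal S$ is $\mathcal B$. We use $\mathrm{KL}$, $\mathrm{TV}$ and $W_2$ for relative entropy, total variation distance and quadratic Wasserstein distance.

## 2 Linear Model Estimability

### 2.1 Specifications of the nuisance space

The following specifications are taken from DGLP.

**Example 2.1.1**: Cosine Series. Let $\mu$ be uniform on $[0,\pi]$, and let $\phi_0=1$ and $\phi_j=\sqrt2\cos(jx)$. Let $\mathcal S$ be the closed span of $\{\phi_j:j\in\Lambda\}$, where $0\in\Lambda$ and $\Lambda$ omits at least one odd integer. The coefficients of $x$ are $O(j^{-2})$ and are nonzero for odd $j$. Hence (1.2) holds and $x-\mathcal P_{\mathcal S}x$ is bounded. Case B of DGLP's Example 6.1 uses the frequencies $3,7,11,\dots$.

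**Example 2.1.2**: Hermite Series. Let $\mu=N(0,1)$, with density $\varphi$ and orthonormal Hermite polynomials $H_j$. Let $\mathcal S$ be the closed span of $\{H_j:j\in\Lambda\}$, where $0\in\Lambda$ and $1\notin\Lambda$. Then $x=H_1$ is orthogonal to $\mathcal S$, so the instrument is equally strong for all $\Lambda$.

**Example 2.1.3**: Symmetry and Strata. Let $\mathcal S$ consist of all square integrable functions of a Borel statistic $A(\mathbf x)$ with values in a Euclidean space. Assume that $|\mathbf x|\le g(\mathbf x)$ for some $g\in\mathcal S$. This holds if $\mathbf x$ is bounded. It also holds for the even functions and for the permutation invariant functions.

### 2.2 The enlarged nuisance space

Fix $\eta\in(0,1/2]$ and a closed subspace $\mathcal S\subset L^2(\mu)$.

**Assumption 2.1.** *The observations $(\mathbf x_i,y_i)$, $1\le i\le n$, are i.i.d. from (1.1), where (i) $\mathbf x$ has a density $f$ with respect to $\mu$ satisfying $|f-1|\le\eta$; (ii) $|\boldsymbol\beta_0|\le1$ and $m\in\mathcal B$; and (iii) $\mathbb E[e^2]\le1$.*

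For a unit vector $\boldsymbol\ell$, equal to $1$ when $d=1$, define
$$
R_n=\inf_{\widehat\theta}\ \sup\ \mathbb E|\widehat\theta-\boldsymbol\ell^\top\boldsymbol\beta_0|.
$$
The supremum runs over all $\boldsymbol\beta_0$, $m$, $f$ and error laws allowed by Assumption 2.1.

**Remark 2.1.** (i) We do not center $m$. When $\mathcal S$ contains the constants, as in all three examples, this amounts to including an intercept.

(ii) If $f$ were known, (1.2) would suffice. Take $z\perp\mathcal S$ with $\int z\mathbf x\,d\mu=\boldsymbol\ell$, and let $z_T$ be its truncation at level $T$. Then $n^{-1}\sum_i z_T(\mathbf x_i)y_i/f(\mathbf x_i)$ has risk $O(\|z-z_T\|+Tn^{-1/2})$ uniformly. Any gap between (1.2) and (1.3) is therefore due to the unknown density.

For $D\ge1$, let $\mathcal V_D$ be the set of finite sums
$$
v=\sum_j a_j\psi_j^2,\qquad \{\psi_j\}\text{ orthonormal in }\mathcal S,\quad 0\le a_j\le \frac1D,\quad\sum_ja_j\le1.
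$$
Such a $v$ is the variance function of a random element of $\mathcal S$ whose variance in any one direction is at most $1/D$. Define
$$
\mathcal E_D=\overline{\{h:\ h^2\le v\text{ for some }v\in\mathcal V_D\}},\qquad
\mathcal E=\bigcap_{D\ge1}\mathcal E_D,\qquad
\mathcal S^\star=\mathcal S+\operatorname{span}\mathcal E,
$$
where the closure is in $L^2(\mu)$. Finally, let
$$
\rho(D)=\sup\big\{\boldsymbol\ell^\top\mathbf b:\ |\mathbf b|\le1,\ s\in\mathcal B,\ h\in\mathcal E_D,\ \|\mathbf b^\top\mathbf x-s-\eta h\|_1\le D^{-1/2}\big\}. \tag{2.1}
$$

**Lemma 2.1.** *(1) The sets $\mathcal E_D$ and $\mathcal E$ are convex, symmetric and weakly compact. (2) If $\{\psi_k\}$ is an orthonormal sequence in $\mathcal S$ and $|\psi_k|\to a$ weakly, then every $h$ with $|h|\le a$ belongs to $\mathcal E$.*

**Lemma 2.2.** *(1) For every $D\ge1$,*
$$
\rho(D)=\inf_{z\in L^\infty}\Big\{\Big|\boldsymbol\ell-\int z\mathbf x\,d\mu\Big|+\|\mathcal P_{\mathcal S}z\|+\eta\sup_{h\in\mathcal E_D}\int zh\,d\mu+\frac{\|z\|_\infty}{\sqrt D}\Big\}. \tag{2.2}
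$$
*(2) As $D\to\infty$, $\rho(D)$ decreases to*
$$
\rho_\infty=\sup\{\boldsymbol\ell^\top\mathbf b:\ |\mathbf b|\le1,\ \mathbf b^\top\mathbf x\in\mathcal B+\eta\mathcal E\}.
$$

The first two terms in (2.2) measure the relevance and validity of a candidate instrument $z$. The third is the additional requirement: $z$ must be small wherever elements of $\mathcal S$ can oscillate. We close the section with the two proofs.

*Proof of Lemma 2.1.* (1) The elements of $\mathcal V_D$ are the kernel diagonals of the finite-rank operators $\Sigma$ on $\mathcal S$ with $0\le\Sigma\le I/D$ and $\operatorname{tr}\Sigma\le1$. Thus $\mathcal V_D$ is convex, and convexity of the square makes $\mathcal E_D$ convex. The set $\mathcal E_D$ is also symmetric, closed and contained in the unit ball, so it is weakly compact. These properties pass to $\mathcal E$.

(2) Fix an integer $D$ and put $h_N=(h/a)D^{-1}\sum_{k=N+1}^{N+D}|\psi_k|$, with $0/0=0$. Then $h_N^2\le D^{-1}\sum_{k=N+1}^{N+D}\psi_k^2$, so $h_N\in\mathcal E_D$. Since $h_N\to h$ weakly, $h\in\mathcal E_D$. The sets $\mathcal E_D$ decrease in $D$, so $h\in\mathcal E$. ∎

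*Proof of Lemma 2.2.* (1) Consider
$$
\boldsymbol\ell^\top\mathbf b-\int z(\mathbf b^\top\mathbf x-s-\eta h)\,d\mu+D^{-1/2}\|z\|_\infty.
$$
Its infimum over $z\in L^\infty$ is $\boldsymbol\ell^\top\mathbf b$ if the last constraint in (2.1) holds, and $-\infty$ otherwise. Its supremum over $(\mathbf b,s,h)$ is the expression in braces in (2.2). It is convex and continuous in $z$. It is affine and weakly continuous in $(\mathbf b,s,h)$, which ranges over a weakly compact convex set. The minimax theorem of Sion (1958) therefore allows the infimum and supremum to be exchanged.

(2) Clearly $\rho$ is nonincreasing and $\rho\ge\rho_\infty$. Take near-maximizers in (2.1) as $D\to\infty$, and a weak subsequential limit $(\mathbf b,s,h)$. Then $h$ belongs to every $\mathcal E_D$. The residuals converge to zero in $L^1$ and weakly to $\mathbf b^\top\mathbf x-s-\eta h$, which must therefore vanish. ∎

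## 3 Estimation and Inference

### 3.1 A reweighted instrument

Choose a bounded function $z$ and orthonormal $\psi_1,\dots,\psi_k\in\mathcal S$, and write $\mathbf W=(\mathbf x^\top,\psi_1,\dots,\psi_k)^\top$. Let $\widehat{\mathbf u}$ minimize
$$
\Big|\frac1n\sum_{i=1}^nu_iz(\mathbf x_i)\mathbf W(\mathbf x_i)-\int z\mathbf W\,d\mu\Big|
\quad\text{over }\mathbf u\in[1-2\eta,1+2\eta]^n, \tag{3.1}
$$
taking the minimizer of least norm. This is a least squares problem with box constraints. The estimator is
$$
\widehat\theta=\frac1n\sum_{i=1}^n\widehat u_iz(\mathbf x_i)y_i.
$$

**Lemma 3.1.** *Let $\tau=\sup\{\|zg\|_1:g\in\mathcal B,\ g\perp\psi_1,\dots,\psi_k\}$. Under Assumption 2.1,*
$$
\mathbb E|\widehat\theta-\boldsymbol\ell^\top\boldsymbol\beta_0|
\le\Big|\boldsymbol\ell-\int z\mathbf x\,d\mu\Big|+\|\mathcal P_{\mathcal S}z\|+6\eta\tau
+\frac{2\big\|z|\mathbf W|\big\|+4\|z\|_\infty}{\sqrt n}.
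$$

The truncation error $\tau$ is measured in a weighted $L^1$ norm. It can therefore vanish for an infinite dimensional $\mathcal S$, even though the worst $L^2$ truncation error over $\mathcal B$ stays equal to one.

### 3.2 Minimax theory

We now state the main theorem; its proof is in Appendix A.

**Theorem 3.1.** *There are an absolute constant $c>0$ and a constant $C$, depending only on $\int|\mathbf x|^2d\mu$, such that the following hold for every $\mathcal S$, $\eta$ and $n$.*

*(i) $c\,\rho(n^2)\le R_n\le C\rho(\sqrt n)$.*

*(ii) Every confidence interval for $\boldsymbol\ell^\top\boldsymbol\beta_0$ with coverage at least $0.9$ throughout Assumption 2.1 has worst-case expected length at least $c\,\rho(n^2)$.*

Since $\mathcal E$ is convex and symmetric, $\operatorname{span}\mathcal E=\bigcup_{t>0}t\mathcal E$. Theorem 3.1 and Lemma 2.2(2) then give the following.

**Corollary 3.1.** *(i) $c\rho_\infty\le\lim_nR_n\le C\rho_\infty$.*

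*(ii) $R_n\to0$ if and only if $\boldsymbol\ell^\top\mathbf b=0$ for every $\mathbf b$ with $\mathbf b^\top\mathbf x\in\mathcal S^\star$. In particular, $\boldsymbol\beta_0$ has a uniformly consistent estimator if and only if (1.3) holds.*

*(iii) $R_n=O(n^{-a})$ for some $a>0$ if and only if $\rho(D)=O(D^{-a'})$ for some $a'>0$.*

**Remark 3.1.** Theorem 3.1 of DGLP concerns a fixed law that satisfies their tail condition, and is not contradicted. Corollary 3.1 shows that when (1.3) fails, a uniform guarantee requires some further restriction, whatever the estimator.

## 4 Choice of the Subspace

We now evaluate the criterion in the three examples; the proofs are in Appendix B.

**Theorem 4.1.** *In Example 2.1.1, with constants depending only on $\Lambda$,*
$$
R_n\asymp\begin{cases}n^{-1/2}&\text{if }\Lambda\text{ is finite},\\ \eta+n^{-1/2}&\text{if }\Lambda\text{ is infinite}.\end{cases}
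$$

Thus no infinite set of frequencies is sparse enough. The optimal order of risk is already attained by treating $\mu$ as the true law, so the data cannot remove the bias caused by misspecifying that law.

For Hermite series, the answer depends on the fraction of degrees used between consecutive squares,
$$
\delta_q=\frac{\#\big(\Lambda\cap[q^2,(q+1)^2)\big)}{2q+1},\qquad q\ge1.
$$

**Theorem 4.2.** *Consider Example 2.1.2 with $\eta$ fixed.*

*(i) $R_n\to0$ if and only if $\delta_q\to0$.*

*(ii) If $\delta_q=O(q^{-2\nu})$ with $0<\nu\le1/2$, then $R_n=O(n^{-\nu}\log^2n)$.*

*(iii) Suppose that $\Lambda$ has infinitely many odd elements, and that consecutive ones $j<j'$ satisfy $j'-j=O(j^\nu)$ with $0<\nu<1/2$. Then $R_n\ge n^{-\nu-o(1)}$, even if $e$ is known to be standard normal and independent of $x$.*

For the set in the next corollary, the gaps are $O(j^{1-1/p})$ and $\delta_q=O(q^{-1}+q^{2/p-2})$. Theorem 4.2 and the parametric lower bound $cn^{-1/2}$ therefore determine the exponent.

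**Corollary 4.1.** *If $\Lambda=\{0\}\cup\{2\lfloor k^p\rfloor+1:k\ge1\}$ with $p\ge1$, then*
$$
R_n=n^{-\min(1-1/p,\ 1/2)+o(1)}.
$$

The third example gives a version of the Robins–Ritov phenomenon.

**Corollary 4.2.** *In Example 2.1.3, $\mathbf b^\top\mathbf x\in\mathcal S^\star$ if and only if $\mathbf b^\top\mathbf x$ is almost everywhere constant on each level set of $A$ that has positive measure.*

Only variation inside strata of positive probability counts. In particular, evenness of $m$ does not suffice for uniform consistency when $x$ is continuously distributed.

## 5 Conclusions and Extensions

A subspace restriction identifies $\boldsymbol\beta_0$ when the linear index avoids $\mathcal S$. Under an unknown design density, it supports uniformly consistent estimation exactly when the index avoids $\mathcal S^\star$. Both conditions can be checked before outcomes are observed.

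Two refinements remain open. First, the arguments $n^2$ and $\sqrt n$ in Theorem 3.1 differ, so the theorem does not give the exponent for every subspace; Corollary 4.1 needs a separate lower bound. Second, the general lower bound lets the error law depend on $\mathbf x$, as DGLP do. Its errors have conditional variance at most one in the cosine case, but in general only their unconditional variance is bounded. A fully known error law might lead to a different criterion.

## Appendix A: Proofs for Section 3

*Proof of Lemma 3.1.* Write $\mathbf x^\top\boldsymbol\beta_0+m=\mathbf W^\top\boldsymbol\vartheta+m_1$, where $|\boldsymbol\vartheta|\le\sqrt2$ and $m_1\in\mathcal B$ is orthogonal to the $\psi_j$. Let $\Delta(\mathbf u)$ be the vector inside the norm in (3.1). Put $z_i=z(\mathbf x_i)$ and $u_i^*=1/f(\mathbf x_i)$. Then
$$
\begin{aligned}
\widehat\theta-\boldsymbol\ell^\top\boldsymbol\beta_0
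={}&\Big[\int z(\mathbf x^\top\boldsymbol\beta_0+m)\,d\mu-\boldsymbol\ell^\top\boldsymbol\beta_0\Big]
+\Delta(\widehat{\mathbf u})^\top\boldsymbol\vartheta
+\frac1n\sum_i(\widehat u_i-u_i^*)z_im_1(\mathbf x_i)\\
&+\Big[\frac1n\sum_iu_i^*z_im_1(\mathbf x_i)-\int zm_1\,d\mu\Big]
+\frac1n\sum_i\widehat u_iz_ie_i.
\end{aligned}
$$
The first term is at most $|\boldsymbol\ell-\int z\mathbf x\,d\mu|+\|\mathcal P_{\mathcal S}z\|$ in absolute value. The vector $\mathbf u^*$ is feasible, and $\Delta(\mathbf u^*)$ is a centered average. Hence
$$
\mathbb E|\Delta(\widehat{\mathbf u})|^2\le\mathbb E|\Delta(\mathbf u^*)|^2\le2\big\|z|\mathbf W|\big\|^2/n.
$$
Since $|\widehat u_i-u_i^*|\le4\eta$ and $f\le3/2$, the third term has expected absolute value at most $6\eta\tau$. The fourth is centered, with variance at most $2\|z\|_\infty^2/n$. The weights lie in $[0,2]$ and depend only on the regressors, so the fifth has second moment at most $4\|z\|_\infty^2/n$. Adding these bounds proves the lemma. ∎

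*Proof of Theorem 3.1, upper bound.* Fix $z\in L^\infty$ and let $D=\lceil\sqrt n\rceil$. If $\dim\mathcal S\le D$, use a basis of $\mathcal S$, so that $\tau=0$.

Otherwise choose $\psi_1,\dots,\psi_D$ successively. At step $j$, require $\|z\psi_j\|_1$ to be at least half its supremum over unit vectors of $\mathcal S$ orthogonal to the earlier ones. With $v=D^{-1}\sum_j\psi_j^2$,
$$
\tau\le\frac2D\sum_{j=1}^D\|z\psi_j\|_1\le2\int|z|\sqrt v\,d\mu\le2\sup_{h\in\mathcal E_D}\int zh\,d\mu.
$$
In both cases $\big\|z|\mathbf W|\big\|^2\le\|z\|_\infty^2(\int|\mathbf x|^2d\mu+D)$, and $\sqrt{D/n}\le2/\sqrt D$. Apply Lemma 3.1 and minimize over $z$. By (2.2), $R_n\le C\rho(D)\le C\rho(\sqrt n)$. ∎

The lower bound uses the following transport inequality. If a probability measure $\gamma$ on $\mathbb R^k$ has density $e^{-\Phi}$, where $\Phi$ is smooth and $\nabla^2\Phi\ge aI$ with $a>0$, then every probability measure $\pi$ satisfies
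$$
W_2^2(\pi,\gamma)\le(2/a)\,\mathrm{KL}(\pi\|\gamma). \tag{A.1}
$$
See Talagrand (1996) for Gaussian $\gamma$, and Otto and Villani (2000) for the general case.

*Proof of Theorem 3.1, lower bounds.* We build a mixture of admissible laws that share a coefficient proportional to $\mathbf b$. We then show that the mixture hardly changes when every $y_i$ is replaced by $-y_i$.

**Step 1: Construction.** Let $D=n^2$ and take any feasible point in (2.1) with $\boldsymbol\ell^\top\mathbf b\ge0$. After approximating $h$ in $L^2$, we have
$$
\mathbf b^\top\mathbf x=s+\eta h+r,\qquad\|r\|_1\le2/n,\qquad h^2\le v=\sum_{j\le k}a_j\psi_j^2\in\mathcal V_D.
$$
Let $\xi\sim\gamma=N(0,I_k)$, and define
$$
G_\xi=\sum_j\sqrt{a_j}\,\xi_j\psi_j,\qquad U_\xi=\frac{G_\xi}{\sqrt v},\qquad t=\frac{\eta h}{4\sqrt v},\qquad f_\xi=\frac{1+t\sin U_\xi}{Z_\xi}.
$$
Here $0/0=0$, and $Z_\xi$ normalizes $f_\xi$ to a $\mu$-density. Since $|t|\le\eta/4\le1/8$, we have $|Z_\xi-1|\le\eta/4$ and $|f_\xi-1|\le\eta$. Also $\int\|G_\xi\|^2d\gamma\le1$.

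Let $N_t$ be the law with density $(1+t\sin u)\varphi(u)$. Its mean is $te^{-1/2}$ and its second moment is one. Put $\alpha=e^{-1/2}/4$ and $\kappa=1/60$. Given $\mathbf x$, let $Y$ and $Y'$ be independent copies of
$$
\kappa\big(\sqrt{v(\mathbf x)}\,U-\alpha\eta h(\mathbf x)\big),\qquad U\sim N_{t(\mathbf x)},
$$
drawn independently of $\xi$. They have mean zero and variance at most $\kappa^2v(\mathbf x)$. Let $\zeta$ be an independent standard normal variable.

Let $Q_\xi$ be the law under which $\mathbf x$ has density $f_\xi$ and
$$
y=\kappa\big(G_\xi(\mathbf x)-\alpha\eta h(\mathbf x)\big)+e,\qquad e=-Y+\zeta/2.
$$
Then $\mathbb E[e\mid\mathbf x]=0$ and $\mathbb E[e^2]\le1$. Set $Q=\int Q_\xi^{\otimes n}d\gamma$.

Let $B_{\mathbf x}$ be the law of $Y'-Y+\zeta/2$ given $\mathbf x$, which is symmetric about zero. Under $Q^{\rm sym}$, the regressors have the same joint law as under $Q$, and the $y_i$ are conditionally independent with laws $B_{\mathbf x_i}$. The chain rule gives
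$$
\mathrm{KL}(Q\|Q^{\rm sym})=\sum_{i=1}^n\mathbb E_Q\,\mathrm{KL}\big(\operatorname{law}(y_i\mid\mathbf x_i,\mathcal F_i)\,\big\|\,B_{\mathbf x_i}\big), \tag{A.2}
$$
where $\mathcal F_i$ is generated by $\{\mathbf x_j:j\ne i\}$ and $\{y_j:j<i\}$.

**Step 2: The posterior is close to the prior.** Shifting $\zeta/2$ by $\Delta$ produces relative entropy $2\Delta^2$. Comparing with $\xi=0$, for which $f_0=1$, gives
$$
\mathrm{KL}(Q_\xi\|Q_0)\le\eta^2+3\kappa^2\|G_\xi\|^2.
$$
Fix $i$, and let $\pi$ be the posterior of $\xi$ given $\mathcal F_i$. Its expected relative entropy from $\gamma$ is the mutual information between $\xi$ and $\mathcal F_i$. Therefore
$$
\mathbb E_Q\,\mathrm{KL}(\pi\|\gamma)\le n\int\mathrm{KL}(Q_\xi\|Q_0)\,d\gamma\le n.
$$
Let $\pi'(d\xi)\propto Z_\xi^{-1}\pi(d\xi)$, so that $d\pi'/d\pi\le9/7$. Using $u\log u\ge-1/e$,
$$
\mathrm{KL}(\pi'\|\gamma)\le\tfrac97\big(\mathrm{KL}(\pi\|\gamma)+e^{-1}\big)+\log\tfrac97\le2\,\mathrm{KL}(\pi\|\gamma)+1.
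$$

Condition on $\mathcal F_i$, and let $\Gamma$ be an optimal coupling of $\xi'\sim\pi'$ and $\xi''\sim\gamma$. Put $w(\mathbf x)^2=\mathbb E_\Gamma[(U_{\xi'}(\mathbf x)-U_{\xi''}(\mathbf x))^2]$. By $a_j\le1/D$ and (A.1),
$$
\int vw^2d\mu=\mathbb E_\Gamma\|G_{\xi'}-G_{\xi''}\|^2\le\frac2D\,\mathrm{KL}(\pi'\|\gamma). \tag{A.3}
$$
The right side has expectation at most $6n/D$.

**Step 3: Conditioning on the current regressor.** Fix $\mathbf x$. If $v(\mathbf x)=0$, the conditional law of $y_i$ equals $B_{\mathbf x}$, so assume $v(\mathbf x)>0$. Write $U'=U_{\xi'}(\mathbf x)$ and $U''=U_{\xi''}(\mathbf x)$, and note that $U''$ is standard normal under $\Gamma$. Define probability measures
$$
d\Gamma'=\frac{1+t\sin U'}{c'}\,d\Gamma,\qquad d\Gamma''=(1+t\sin U'')\,d\Gamma,
$$
where $c'=1+t\,\mathbb E_\Gamma\sin U'$.

By Bayes' rule, the conditional law $M$ of $U_\xi(\mathbf x)$ given $\mathcal F_i$ and $\mathbf x_i=\mathbf x$ is the law of $U'$ under $\Gamma'$. Let $M_1$ be the law of $U''$ under $\Gamma'$. Since $d\Gamma'/d\Gamma\le9/7$, we have $W_2(M,M_1)\le2w$.

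The law of $U''$ under $\Gamma''$ is $N_t$. Moreover $c'\ge7/8$ and $|c'-1|\le w/8$, so
$$
\Big|\frac{d\Gamma'}{d\Gamma}-\frac{d\Gamma''}{d\Gamma}\Big|\le\frac17\Big(|U'-U''|+\frac98w\Big).
$$
It follows that $\mathrm{KL}(M_1\|N_t)\le\chi^2(\Gamma'\|\Gamma'')\le w^2$.

The negative log density of $N_t$ has second derivative at least $6/7$. Hence (A.1) gives $W_2(M_1,N_t)\le2w$, and so $W_2(M,N_t)\le4w$. Couple $M$ and $N_t$ optimally. Convexity of relative entropy, together with the Gaussian component $\zeta/2$, yields
$$
\mathrm{KL}\big(\operatorname{law}(y_i\mid\mathbf x_i=\mathbf x,\mathcal F_i)\,\big\|\,B_{\mathbf x}\big)\le2\kappa^2v\,W_2^2(M,N_t)\le32\kappa^2vw^2.
$$
The conditional density of $\mathbf x_i$ given $\mathcal F_i$ is at most $3/2$. By (A.2) and (A.3),
$$
\mathrm{KL}(Q\|Q^{\rm sym})\le n\cdot48\kappa^2\cdot6n/D=288\kappa^2.
$$
Pinsker's inequality gives $\mathrm{TV}(Q,Q^{\rm sym})\le12\kappa$.

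**Step 4: Return to the model.** Keep $f_\xi$ and the error law, and set
$$
\boldsymbol\beta_0=-\kappa\alpha\mathbf b,\qquad m=\kappa(G_\xi+\alpha s).
$$
This changes the regression function by $-\kappa\alpha r$. It therefore changes the law of the sample by at most $\frac32n\kappa\alpha\|r\|_1\le\kappa$ in total variation.

Condition the prior on $\|G_\xi\|\le1/(2\kappa)$, an event of probability at least $1-4\kappa^2$. All the remaining laws satisfy Assumption 2.1. Their mixture $P_-$ is within $13\kappa+4\kappa^2<1/4$ of $Q^{\rm sym}$.

Changing the sign of every $y_i$ turns $P_-$ into a mixture $P_+$ of admissible laws with coefficient $\kappa\alpha\mathbf b$. It leaves $Q^{\rm sym}$ unchanged, so $\mathrm{TV}(P_-,P_+)\le1/2$. The two-point inequality gives $R_n\ge\frac12\kappa\alpha\,\boldsymbol\ell^\top\mathbf b$. An interval with coverage $0.9$ contains both values $\pm\kappa\alpha\boldsymbol\ell^\top\mathbf b$ with $P_-$-probability at least $0.3$. Taking the supremum over $\mathbf b$ proves both lower bounds. ∎

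## Appendix B: Proofs for Section 4

In Examples 2.1.1 and 2.1.2, the submodel with $m=0$, $f=1$ and normal errors gives $R_n\ge cn^{-1/2}$.

*Proof of Theorem 4.1.* Use Lemma 3.1 with the bounded function $z=(x-\mathcal P_{\mathcal S}x)/\|x-\mathcal P_{\mathcal S}x\|^2$. The first two terms vanish. For finite $\Lambda$, take a basis of $\mathcal S$, so that $\tau=0$. For infinite $\Lambda$, take $k=0$, so that $\tau\le\|z\|$. This proves the upper bounds.

As $j\to\infty$, $|\phi_j|$ converges weakly to $2\sqrt2/\pi>\pi/4$. If $\Lambda$ is infinite, Lemma 2.1(2) gives $x/4\in\mathcal E$. Hence $\rho_\infty\ge\eta/4$, and Theorem 3.1 gives $R_n\ge c\eta/4$. ∎

*Proof of Corollary 4.2.* Let $E$ be a level set with $\mu(E)>0$. Elements of $\mathcal S$ are constant on $E$. Bessel's inequality for $1_E$ gives $\sum_j\psi_j^2\le1/\mu(E)$ on $E$ for every orthonormal system in $\mathcal S$. Thus $h^2\le1/(D\mu(E))$ on $E$ for $h\in\mathcal E_D$, and elements of $\mathcal E$ vanish there. This proves necessity.

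For sufficiency, let $E_0$ be the complement of the union of these level sets. By hypothesis, $\mathbf b^\top\mathbf x\,1_{E_0^c}\in\mathcal S$. If $g1_{E_0}=0$, we are done. Otherwise the law of $A$ under the probability measure proportional to $g^21_{E_0}\mu$ has no atoms, so it carries independent Rademacher functions $r_k$. The functions $r_k(A)g1_{E_0}/\|g1_{E_0}\|$ are orthonormal in $\mathcal S$ and have a common absolute value. Lemma 2.1(2) gives $\mathbf b^\top\mathbf x\,1_{E_0}\in\operatorname{span}\mathcal E$. ∎

For Theorem 4.2, put $p(t,\omega)=\omega^te^{-\omega^2/2}/\sqrt{\Gamma(t+1)}$ for $\omega>0$, where $\Gamma$ is now the gamma function. The Fourier transform of $H_j\varphi$ at $\omega$ is $\mathrm i^jp(j,\omega)$. For real $g=\sum_jg_jH_j$, Plancherel's identity gives
$$
\int(g\varphi)^2dx=\frac1\pi\int_0^\infty\Big|\sum_j\mathrm i^jg_jp(j,\omega)\Big|^2d\omega. \tag{B.1}
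$$

**Lemma B.1.** *(1) If $g\in\mathcal S$ involves only degrees $j\ge L^2$, for an integer $L\ge1$, then $\int(g\varphi)^2dx\le C\|g\|^2\sup_{q\ge L}\delta_q$. (2) For $j\ge1$ and $T>0$, $\int_{|x|\le T}H_j^2d\mu\le CTj^{-1/2}$.*

*Proof.* (1) The function $\omega\mapsto\log p(j,\omega)$ is maximal at $\sqrt j$ and has second derivative at most $-1$. By Stirling's bound, $p(j,\omega)\le j^{-1/4}E_j(\omega)$, where $E_j(\omega)=e^{-(\omega-\sqrt j)^2/2}$. By Cauchy–Schwarz, the integrand in (B.1) is at most
$$
\Big(\sum_jg_j^2E_j(\omega)\Big)\Big(\sum_{j\in\Lambda,\ j\ge L^2}j^{-1/2}E_j(\omega)\Big).
$$
Grouping the indices by $\lfloor\sqrt j\rfloor$ bounds the second factor by $C\sup_{q\ge L}\delta_q$. Now integrate the first factor.

(2) The function $u=H_j\sqrt\varphi$ solves $u''+Ju=0$, with $J=j+\frac12-x^2/4$. Thus $(Ju^2+u'^2)'=J'u^2\le0$ for $x\ge0$. The value of $Ju^2+u'^2$ at zero is $O(\sqrt j)$, because $H_{2k}(0)^2=4^{-k}\binom{2k}k$ and $H_j'=\sqrt jH_{j-1}$. Hence $u^2\le Cj^{-1/2}$ for $x^2\le2j$. This proves the claim when $T^2\le2j$, and otherwise it follows from $\|H_j\|=1$. ∎

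*Proof of Theorem 4.2(i) and (ii).* Apply Lemma 3.1 with $z=x1\{|x|\le T\}$ and the functions $\{H_j:j\in\Lambda,\ j<L^2\}$. The first two terms total at most $2\|x-z\|$. For $T\ge1$, Lemma B.1 and Cauchy–Schwarz give
$$
\tau\le CT^{3/2}\sup_{q\ge L}\delta_q^{1/2},\qquad
\big\|z|\mathbf W|\big\|^2\le CT^3\Big(1+\sum_{q<L}\delta_q\Big).
$$
If $\delta_q\to0$, let $n$, then $L$, then $T$ tend to infinity to obtain $R_n\to0$. For (ii), take $L=n$ and $T=2\sqrt{\log n}$, and use $\sum_{q<n}\delta_q=O(n^{1-2\nu}\log n)$.

Conversely, suppose that $\delta_q\ge\delta>0$ for infinitely many $q$, and fix an integer $T\ge1$. For each such $q$, the pigeonhole principle gives a set $J_q\subset\Lambda\cap[q^2,(q+1)^2)$ with at least $\delta q/(2T)$ elements. We may require its elements to be congruent modulo $4$ and to have square roots in one interval $[\omega_q,\omega_q+1/T]$. The functions $\psi_q=(\#J_q)^{-1/2}\sum_{j\in J_q}H_j$ are orthonormal in $\mathcal S$.

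Uniformly on compact sets (Szegő, 1975, Section 8.22),
$$
H_j(x)=\Big(\frac2{\pi j}\Big)^{1/4}e^{x^2/4}\big\{\cos(\sqrt j\,x-j\pi/2)+o(1)\big\}.
$$
Since $\#J_q\le2q+1$, it follows that, uniformly on $[-T,T]$,
$$
\psi_q(x)=\Big(\frac2\pi\Big)^{1/4}\Big(\frac{\#J_q}q\Big)^{1/2}e^{x^2/4}\operatorname{Re}\big\{e^{\mathrm i(\omega_qx-\vartheta_q)}B_q(x)\big\}+o(1).
$$
Here $\vartheta_q$ is a constant, and $B_q$ is the average of $e^{\mathrm i(\sqrt j-\omega_q)x}$ over $J_q$. On $[-T,T]$ we have $\cos1\le|B_q|\le1$ and $|B_q'|\le1$.

For complex $|w|\le1$, $|\operatorname{Re}w|\ge(|w|^2+\operatorname{Re}w^2)/2$. Integration by parts shows that $e^{2\mathrm i\omega_qx}B_q^2$ tends weakly to zero on $[-T,T]$. Any weak subsequential limit of $|\psi_q|$ is therefore at least $c\sqrt{\delta/T}\,e^{x^2/4}$ on $[-T,T]$, with $c$ absolute. By Lemma 2.1(2),
$$
x1\{T-1\le|x|<T\}\in C_T\mathcal E,\qquad C_T=c^{-1}\delta^{-1/2}T^{3/2}e^{-(T-1)^2/4}.
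$$
The $C_T$ are summable, and $\mathcal E$ is closed, convex and contains zero. Hence $x\in(\sum_TC_T)\mathcal E\subset\mathcal S^\star$, and Corollary 3.1 shows that $R_n\not\to0$. ∎

For part (iii), write $\|g\|_{(\nu)}^2=\sum_jj^\nu g_j^2$. The next lemma replaces missing degrees by nearby degrees in $\Lambda$.

**Lemma B.2.** *Assume the hypothesis of Theorem 4.2(iii). For every $M>0$ there are $C$ and $N_0$ with the following property. If $N\ge N_0$ and $g=\sum_{j\ge N}g_jH_j$ is odd with $\|g\|_{(\nu)}<\infty$, then some $m\in\mathcal S$ satisfies*
$$
\|m\|\le C\|g\|_{(\nu)},\qquad\|m-g\|_1\le CN^{-M}\|g\|_{(\nu)}.
$$

*Proof.* The map $t\mapsto p(t,\cdot)\in L^2(0,\infty)$ is analytic for $\operatorname{Re}t>0$. For $t=a+\mathrm ib$ with $a\ge1$, the product formula for the gamma function gives
$$
\int_0^\infty|p(t,\omega)|^2d\omega=\frac{\Gamma(a+1/2)}{2\Gamma(a+1)}\prod_{k\ge1}\Big(1+\frac{b^2}{(a+k)^2}\Big)^{1/2}\le e^{b^2/(2a)}.
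$$
The map is therefore uniformly bounded on the discs $|t-j|\le\sqrt j$ for large $j$.

Fix an integer $r$. By the gap condition, there is $C_0$ such that every large odd $j$ has odd nodes
$$
j_u\in\Lambda\cap\big[j+2uC_0j^\nu,\ j+(2u+1)C_0j^\nu\big],\qquad1\le u\le r.
$$
Let $w_{ju}$ be the Lagrange weights that recover the value at $j$ of a polynomial of degree below $r$ from its values at these nodes. They satisfy $|w_{ju}|\le(2r+1)^{r-1}$. Taylor expansion about $j$ and Cauchy's estimates give
$$
\Big\|p(j,\cdot)-\sum_uw_{ju}p(j_u,\cdot)\Big\|_{L^2(0,\infty)}\le Cj^{-r(1/2-\nu)}. \tag{B.2}
$$

Put $m=\sum_{j\text{ odd}}g_j\sum_u\mathrm i^{\,j-j_u}w_{ju}H_{j_u}$, which is real because $j-j_u$ is even. An index $k$ is a node for at most $Ck^\nu$ values of $j$, all in $[k/2,k]$. Cauchy–Schwarz then gives $\|m\|\le C\|g\|_{(\nu)}$, and $m\in\mathcal S$.

For $r$ large, (B.1) and (B.2) give $\{\int(m-g)^2\varphi^2dx\}^{1/2}\le CN^{-M-1}\|g\|$. Splitting the $L^1$ norm at $|x|=N$,
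$$
\|m-g\|_1\le C\sqrt N\,N^{-M-1}\|g\|+\|m-g\|\,\mu(|x|>N)^{1/2}\le CN^{-M}\|g\|_{(\nu)}.\qquad∎
$$

*Proof of Theorem 4.2(iii).* We use Poisson sampling and moment matching, in the manner of Wu and Yang (2016) and Zeng et al. (2024). Lemma B.2 then moves the construction into $\mathcal S$.

**Step 1: Two priors.** Fix $\epsilon\in(0,1)$, and put
$$
K=\lceil n^{1+\epsilon}\rceil,\qquad N=\lceil n^{\epsilon/2}\rceil,\qquad\lambda=2n/K.
$$
Fix an integer $r$ with $K\lambda^{r+1}\to0$. Constants below may depend on $\epsilon$, $\eta$, $\nu$ and $\Lambda$.

Partition the line by the quantiles of $|x|$ into symmetric cells $I_1,\dots,I_K$ of measure $1/K$, in increasing order. Let $\bar x_k$ be the mean of $|x|$ on $I_k$, and put $\bar x=\operatorname{sgn}(x)\bar x_k$ on $I_k$. The last finite quantile and $\bar x_K$ are $O(\sqrt{\log K})$. Summing the squared widths of the bounded cells, and using the Gaussian tail on $I_K$, gives $\|x-\bar x\|^2=O(K^{-1}\log K)$.

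Let $V$ be uniform on $[1-\eta/3,1+\eta/3]$. Let $w_0(V)$ be the residual from projecting $1$ on $V,\dots,V^r$, scaled by a positive constant so that $|w_0|\le1/2$. Then
$$
\mathbb E[w_0(V)]>0,\qquad\mathbb E[w_0(V)V^j]=0\quad(1\le j\le r).
$$
Put $w(V)=e^{\lambda V}w_0(V)$. For large $n$, $|w|\le1$ and $\mathbb E[w(V)]$ is bounded below by a positive constant.

Under the prior labeled $\pm$, draw independent pairs $(V_k,\sigma_k)$, where $V_k$ is distributed as $V$, $\sigma_k\in\{-1,1\}$, and
$$
\mathbb E[\sigma_k\mid V_k]=\pm w(V_k)\,\bar x_k/\bar x_K.
$$
With $a=c_0K^{-\nu}$ and $c_0$ a small constant, define on $I_k$
$$
f=\frac{V_k}{K^{-1}\sum_{k'}V_{k'}},\qquad g=a\sigma_k\operatorname{sgn}(x).
$$
Then $|f-1|\le\eta$. The prior mean of $g$ is $\pm b\bar x$, where $b=a\,\mathbb E[w(V)]/\bar x_K$. Generate $x$ with density $f$, and let $y=g(x)+e$ with independent standard normal $e$.

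**Step 2: The mixtures are indistinguishable.** First observe a Poisson process with intensity $2nV_k\,d\mu$ on $I_k$, with marks $y$ as above. The cells are independent under either prior. The likelihood of $j$ marked points in $I_k$ has the form
$$
e^{-\lambda V_k}V_k^j(L_0+L_1\sigma_k),
$$
where $L_0$ and $L_1$ depend only on the data, and $L_1=0$ if $j=0$. For $j\le r$, its prior mean does not depend on the sign $\pm$.

The two mixtures thus agree on the event that no cell has more than $r$ points. The complement has probability $O(K\lambda^{r+1})=o(1)$. With probability tending to one there are at least $n$ points in total, and $n$ of them chosen at random form an i.i.d. sample with design density $f$. Hence the two mixtures for samples of size $n$ are also $o(1)$ apart in total variation.

**Step 3: Passage to $\mathcal S$.** Write $g\mp bx=g^{\rm lo}+g^{\rm hi}$, where $g^{\rm lo}$ contains the Hermite degrees below $N$. Each coefficient of $g$ has prior variance at most $a^2\sum_k(\int_{I_k}|H_j|d\mu)^2\le a^2/K$. Consequently
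$$
\mathbb E\|g^{\rm lo}\|^2\le b^2\|x-\bar x\|^2+Na^2/K=o(1/n).
$$

Next let $X$ and $X'$ be jointly standard normal with correlation $e^{-t}$. Their half-sum has density at most one and is independent of their half-difference, whose variance is at most $t/2$. A given point therefore lies between them with probability $O(\sqrt t)$. Since $g$ has at most $2K$ jumps and $|g|\le a$,
$$
\sum_j(1-e^{-jt})g_j^2=\tfrac12\mathbb E[(g(X)-g(X'))^2]\le Ca^2\min(1,K\sqrt t).
$$
Integrate against $t^{-1-\nu}dt$ on $(0,\infty)$. Because $0<\nu<1/2$, this gives
$$
\|g^{\rm hi}\|_{(\nu)}\le\|g\|_{(\nu)}\le CaK^\nu=Cc_0.
$$

Apply Lemma B.2 to $g^{\rm hi}$ with $M=4/\epsilon$. For small $c_0$, it yields $m\in\mathcal B$ with $\|m-g^{\rm hi}\|_1=O(n^{-2})$. Replacing $g$ by $\pm bx+m$ changes the law of the sample in total variation by at most
$$
C\big(\sqrt n\,\|g^{\rm lo}\|+n\|m-g^{\rm hi}\|_1\big),
$$
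which has prior mean $o(1)$.

We now have two mixtures of laws satisfying Assumption 2.1, with coefficients $\pm b$, that are $o(1)$ apart. Therefore
$$
R_n\ge b\,(1-o(1))\ge c\,n^{-(1+\epsilon)\nu}(\log n)^{-1/2}
$$
for large $n$. Since $\epsilon$ is arbitrary, the proof is complete. ∎
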